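# A nearest-point proof of the approximation theorem for two-stage distributionally robust optimization with marginal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage linear distributionally robust optimization (DRO) with prescribed, compactly supported one-dimensional marginals. Neufeld and Xiang replaced these marginals by their integrals against finitely many continuous test functions. They showed that approximate solutions of the resulting semi-infinite program and its dual give upper and lower bounds with an explicit gap. We give a short proof of their theorem with the same hypotheses and the same constant. It uses one identity and one nearest-point argument in Euclidean space. It invokes no duality or minimax theorem, no measurable selection, and no topology on measures. For piece-wise affine test functions, we also show that a cutting-plane method with exactly solved subproblems reaches any prescribed positive accuracy, provided the optimal value is finite.

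*Key words:* distributionally robust optimization; marginal constraints; linear semi-infinite optimization; Farkas' lemma.

## 1. Introduction

In a two-stage decision problem, a first decision is taken, a random vector is observed, and a recourse cost is paid. If only the marginal laws of the random vector are known, a cautious decision maker minimizes the largest expected cost over all their couplings. Even evaluating one decision then requires solving a multi-marginal optimal transport problem.

Neufeld and Xiang (2022a) approximate this problem by a linear semi-infinite program (LSIP). An approximate solution of (LSIP) gives a decision and an upper bound. An approximate solution of its dual (LSIP\*) gives a lower bound once its marginals have been corrected. Their main theorem bounds the difference. We follow its statement in Xiang (2022), reproduced here as Theorem 3.3.

As outlined by its authors, the original argument has five stages:

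1. The inner maximization is identified with a problem over augmented measures.
2. That problem is relaxed, and the relaxation error is estimated.
3. Strong duality is proved for the relaxed inner problem.
4. Strong duality is proved between (LSIP) and (LSIP\*).
5. The lower bound is derived.

Our proof never reformulates or dualizes the inner problem. Both bounds follow by integrating a pointwise inequality. To bring them together, we assign to each candidate for (LSIP\*) its constraint residual and its objective value. For a number $t$ above the optimal value, we take the pair nearest to $(0,t)$. After rescaling, the residual of this pair gives a feasible solution of (LSIP) with objective value $t$.

### Literature review

Marginal constraints in DRO are treated by Gao and Kleywegt (2017) and Chen et al. (2021). Their relaxation to finitely many moments in optimal transport is studied by Alfonsi et al. (2021) and Neufeld and Xiang (2022b). The two programs, the notion of partial reassembly, and its use with a Lipschitz estimate are due to Neufeld and Xiang (2022a,b). Steps 1 and 2 of our proof are direct versions of their bounding arguments. We know of no other written proof of the theorem.

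The absence of a duality gap can also be obtained from general theory. One may verify the closed-cone criterion of semi-infinite programming (Goberna and López 1998; see also de Klerk and Laurent 2018). One may instead combine weak compactness of probability measures, the minimax theorem of Sion (1958), and linear programming duality. Both routes leave the main work to the cited theorems. De Pascale, Nenna, and Pinheiro (2026, Theorem 2.7) prove moment duality with attainment under a full-support condition, which is not assumed here.

Our tools are classical. Lemma 3.2 is a standard consequence of Carathéodory's reduction (see Rockafellar 1970). Projection onto a closed cone is a familiar proof of Farkas' lemma (see the discussion in Dax 1997), and the same geometry underlies the closed-cone criterion. Korman, McCann, and Seis (2013) read off dual variables from the residuals of a quadratic penalty in optimal transport. We claim no new duality principle. Our observation is that one projection handles the first-stage constraints and the moment constraints together, and that the theorem then needs none of the intermediate problems.

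### Contributions and organization of this paper

1. We prove Theorem 3.3 in full without quoting any result of optimization or optimal transport. The one auxiliary lemma is proved as well.
2. We derive the accuracy guarantee for a cutting-plane method with piece-wise affine test functions, assuming a finite optimal value and exact computations (Theorem 4.2). The proof of Theorem 3.3 does not depend on this part.

Section 2 fixes the model, Section 3 states the main theorem, and Section 4 treats the algorithm. The whole proof of the main theorem is in Appendix A. Appendix B proves Theorem 4.2.

## 2. Model for two-stage DRO with marginal constraints

### 2.1. Settings

Inequalities between vectors are componentwise. We write $\mathcal P(\mathcal Y)$ for the Borel probability measures on $\mathcal Y$ and $\Gamma(\nu_1,\dots,\nu_k)$ for the couplings of $\nu_1,\dots,\nu_k$. The Wasserstein distance is
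$$W_1(\nu,\nu'):=\inf_{\gamma\in\Gamma(\nu,\nu')}\int|x-x'|\,d\gamma .$$
The convex hull and the set of finite non-negative combinations of a set $A$ are $\operatorname{conv}(A)$ and $\operatorname{cone}(A)$. An *$\epsilon$-optimal solution* is a feasible point whose objective value is within $\epsilon$ of the optimal value.

**Assumption 2.1.**

- **(DRO1)** For $i=1,\dots,N$, the set $\mathcal X_i\subset\mathbb R$ is non-empty and compact, and $\mu_i\in\mathcal P(\mathcal X_i)$. We put $\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N$.
- **(DRO2)** The first-stage cost vector is $c_1\in\mathbb R^{K_1}$, and $S_1:=\{a\in\mathbb R^{K_1}:L_{\rm in}a\le q_{\rm in},\ L_{\rm eq}a=q_{\rm eq}\}$ is non-empty.
- **(DRO3)** For matrices $V,W$, a vector $b$, and a non-empty polytope $S_2^*$, the second-stage cost is
$$Q(a,x)=\max_{\lambda\in S_2^*}\langle Va+Wx+b,\lambda\rangle\qquad\forall a\in S_1,\ \forall x\in\mathcal X .$$

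This is Assumption 2.4 of Neufeld and Xiang (2022a). Condition (DRO3) is the dual form of the second-stage linear program, and their theorem is stated in terms of its data. The DRO problem is
$$\phi_{\rm DRO}:=\inf_{a\in S_1}\phi(a),\qquad 
\phi(a):=\langle c_1,a\rangle+\sup_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int Q(a,x)\,\mu(dx).\tag{DRO}$$
We abbreviate $\Omega:=\mathcal X\times S_2^*$ and $M:=\max_{\lambda\in S_2^*}\|W^{\mathsf T}\lambda\|_\infty$.

### 2.2. The semi-infinite program and its dual

For each $i$, let $\mathcal G_i=\{g_{i,1},\dots,g_{i,m_i}\}$ be a finite set of continuous functions on $\mathcal X_i$. The associated *moment set* is
$$[\mu_i]_{\mathcal G_i}:=\Big\{\nu_i\in\mathcal P(\mathcal X_i):\int g_{i,j}\,d\nu_i=\int g_{i,j}\,d\mu_i\ \ \forall j\Big\}.$$
Put $m:=\sum_i m_i$, $g(x):=(g_{i,j}(x_i))_{i,j}\in\mathbb R^m$, and $v:=(\int g_{i,j}\,d\mu_i)_{i,j}\in\mathbb R^m$. The two programs are
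$$\begin{aligned}
\underset{a\in S_1,\ y_0\in\mathbb R,\ y\in\mathbb R^m}{\text{minimize}}\quad&\langle c_1,a\rangle+y_0+\langle v,y\rangle\\
\text{subject to}\quad&y_0+\langle g(x),y\rangle\ge\langle Va+Wx+b,\lambda\rangle\quad\forall(x,\lambda)\in\Omega,
\end{aligned}\tag{LSIP}$$
and
$$\begin{aligned}
\underset{\xi_{\rm in}\le0,\ \xi_{\rm eq},\ \nu\in\mathcal P(\Omega)}{\text{maximize}}\quad&\langle q_{\rm in},\xi_{\rm in}\rangle+\langle q_{\rm eq},\xi_{\rm eq}\rangle+\int\langle Wx+b,\lambda\rangle\,d\nu\\
\text{subject to}\quad&L_{\rm in}^{\mathsf T}\xi_{\rm in}+L_{\rm eq}^{\mathsf T}\xi_{\rm eq}-V^{\mathsf T}\!\int\lambda\,d\nu=c_1,\qquad\int g(x)\,d\nu=v .
\end{aligned}\tag{LSIP*}$$
The last constraint says exactly that, for each $i$, the marginal of $\nu$ on $\mathcal X_i$ lies in $[\mu_i]_{\mathcal G_i}$.

## 3. Controlling the approximation error

The marginals of a feasible measure for (LSIP\*) are corrected as follows.

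**Definition 3.1 (Partial reassembly; Neufeld and Xiang 2022a).** Let $\hat\mu\in\mathcal P(\Omega)$ have marginal $\hat\mu_i$ on $\mathcal X_i$. A measure $\tilde\mu\in\mathcal P(\Omega)$ is a *partial reassembly* of $\hat\mu$ if there is a random vector $(X,\bar X,\Lambda)$ in $\mathcal X\times\mathcal X\times S_2^*$ such that:

1. $(X,\Lambda)$ has law $\hat\mu$;
2. for each $i$, $\bar X_i$ has law $\mu_i$ and $\mathbb E|X_i-\bar X_i|=W_1(\hat\mu_i,\mu_i)$;
3. $(\bar X,\Lambda)$ has law $\tilde\mu$.

The next lemma ensures that the nearest point used in the proof exists.

**Lemma 3.2 (Closedness).** *If $A\subset\mathbb R^d$ is compact and $B\subset\mathbb R^d$ is finite, then $\operatorname{conv}(A)+\operatorname{cone}(B)$ is closed.*

*Proof.* See Appendix A.1.

**Theorem 3.3 (Approximation of two-stage DRO with marginal constraints; Neufeld and Xiang 2022a).** *Let Assumption 2.1 hold, and suppose that:*

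1. *each $\mathcal G_i$ is a finite set of continuous functions on $\mathcal X_i$;*
2. *$(\hat a,\hat y_0,\hat y)$ is an $\epsilon$-optimal solution of* (LSIP), *where $\epsilon>0$;*
3. *$(\hat\xi_{\rm in},\hat\xi_{\rm eq},\hat\mu)$ is an $\epsilon^*$-optimal solution of* (LSIP\*), *where $\epsilon^*>0$;*
4. *$\tilde\mu$ is a partial reassembly of $\hat\mu$.*

*Define*
$$\begin{aligned}
\phi^{\rm UB}_{\rm DRO}&:=\langle c_1,\hat a\rangle+\hat y_0+\langle v,\hat y\rangle,\\
\phi^{\rm LB}_{\rm DRO}&:=\langle q_{\rm in},\hat\xi_{\rm in}\rangle+\langle q_{\rm eq},\hat\xi_{\rm eq}\rangle+\int\langle Wx+b,\lambda\rangle\,d\tilde\mu,\\
\tilde\epsilon&:=\epsilon+\epsilon^*+M\sum_{i=1}^N\ \sup_{\nu_i\in[\mu_i]_{\mathcal G_i}}W_1(\mu_i,\nu_i).
\end{aligned}$$
*Then:*

- *(i) $\phi^{\rm LB}_{\rm DRO}\le\phi_{\rm DRO}\le\phi^{\rm UB}_{\rm DRO}$, and $\hat\epsilon:=\phi^{\rm UB}_{\rm DRO}-\phi^{\rm LB}_{\rm DRO}\le\tilde\epsilon$;*
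- *(ii) $\hat a$ is an $\hat\epsilon$-optimal solution of* (DRO).

*Proof.* See Appendix A.2.

**Remark 3.4.** Take $V$, $W$, and $b$ to be zero and let $\epsilon,\epsilon^*\to0$. The theorem then gives strong duality for an arbitrary pair of feasible dual linear programs. Every proof must therefore contain or cite an argument of that strength. In ours, the projection that would prove this special case also proves the general one.

**Remark 3.5.** The proof uses only the compactness of $S_2^*$, not its polyhedrality or convexity. It also does not need (LSIP) to have a minimizer, which can fail. For example, take $N=1$, $c_1=0$, $\mathcal X=[0,1]$, $\mu_1=\delta_0$, $\mathcal G_1=\{x^2\}$, and $Q(a,x)=x$. Then (LSIP) minimizes $y_0$ subject to $y_0+yx^2\ge x$ on $[0,1]$, and its infimum $0$ is not attained.

## 4. Numerical algorithm

Neufeld and Xiang (2022a) make the theorem effective through piece-wise affine test functions, cutting planes, and a copula construction. We give a basic version of their scheme.

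Fix $h>0$. The *knots* of $\mathcal X_i$ are the smallest and largest points of the non-empty sets $\mathcal X_i\cap[kh,(k+1)h]$, $k\in\mathbb Z$. Let $\mathcal G_i$ consist of the *hat functions*. Each equals $1$ at one knot, vanishes at the other knots, and is affine between consecutive knots.

For a finite set $\Omega'\subset\Omega$, let $\mathrm{LP}(\Omega')$ denote (LSIP) with $\Omega$ replaced by $\Omega'$. Its linear programming dual is (LSIP\*) restricted to measures on $\Omega'$.

**Algorithm 4.1.** The inputs are $h>0$, $\epsilon>0$, and a finite set $\Omega_0\subset\Omega$ such that $\mathrm{LP}(\Omega_0)$ is bounded below. Start with $k=0$.

1. Compute optimal solutions $(a,y_0,y)$ of $\mathrm{LP}(\Omega_k)$ and $(\hat\xi_{\rm in},\hat\xi_{\rm eq},\hat\mu)$ of its dual.
2. Compute any maximizer $\omega_k\in\Omega$ of the violation
$$\psi_k(x,\lambda):=\langle Va+Wx+b,\lambda\rangle-y_0-\langle g(x),y\rangle .$$
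3. If $\psi_k(\omega_k)>\epsilon$, choose a finite set $\Omega_{k+1}\subset\Omega$ containing $\Omega_k\cup\{\omega_k\}$, increase $k$ by one, and return to 1.
4. Set $(\hat a,\hat y_0,\hat y):=(a,\,y_0+\psi_k(\omega_k),\,y)$, and form the partial reassembly $\tilde\mu$ of $\hat\mu$ described in Appendix B. Return $\hat a$ and the two bounds defined in Theorem 3.3.

**Theorem 4.2 (Properties of Algorithm 4.1).** *Let Assumption 2.1 hold with $\phi_{\rm DRO}>-\infty$, and suppose that all subproblems and integrals are computed exactly. For every $h>0$, an admissible set $\Omega_0$ exists. For all admissible inputs, the algorithm terminates and*
$$\phi^{\rm LB}_{\rm DRO}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB}_{\rm DRO}\le\phi^{\rm LB}_{\rm DRO}+\epsilon+NMh .$$
*In particular, any prescribed positive accuracy is reached for small enough $\epsilon$ and $h$.*

*Proof.* See Appendix B.

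## Appendix A. Proofs of the results in Section 3

### A.1. Proof of Lemma 3.2

Any finite combination $\sum_k\alpha_kw_k$ with $\alpha\ge0$ can be rewritten as a non-negative combination of a linearly independent subfamily. Indeed, suppose $\sum_k\beta_kw_k=0$ with some $\beta_k>0$. Replacing $\alpha$ by $\alpha-\tau\beta$, where $\tau:=\min_{\beta_k>0}\alpha_k/\beta_k$, keeps the coefficients non-negative and removes a term. Repeat as needed.

Thus $\operatorname{cone}(B)$ is a finite union of cones with linearly independent generators, each of which is closed. The same reduction, applied to the vectors $(1,w)$ with $w\in A$, shows that every point of $\operatorname{conv}(A)$ is a convex combination of $d+1$ points of $A$. Hence $\operatorname{conv}(A)$ is compact, being a continuous image of the product of a simplex and $A^{d+1}$. The sum of a compact set and a closed set is closed. ∎

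### A.2. Proof of Theorem 3.3

Write each equality defining $S_1$ as two inequalities, and write $\xi_{\rm eq}$ as a difference of two non-positive vectors. Then $S_1=\{a:La\le q\}$, the multipliers form a single vector $\xi\le0$, and no objective value changes.

For $\xi\le0$ and $\nu\in\mathcal P(\Omega)$, define the objective value and the residual
$$\begin{aligned}
J(\xi,\nu)&:=\langle q,\xi\rangle+\int\langle Wx+b,\lambda\rangle\,d\nu,\\
R(\xi,\nu)&:=\Big(c_1+V^{\mathsf T}\!\int\lambda\,d\nu-L^{\mathsf T}\xi,\ \ v-\int g(x)\,d\nu\Big)\in\mathbb R^{K_1+m}.
\end{aligned}$$
Thus (LSIP\*) maximizes $J$ subject to $R=0$, and $\phi^{\rm LB}_{\rm DRO}=J(\hat\xi,\tilde\mu)$. Expanding the definitions gives, for all $(a,y)\in\mathbb R^{K_1+m}$,
$$\begin{aligned}
J(\xi,\nu)+\langle R(\xi,\nu),(a,y)\rangle
={}&\langle c_1,a\rangle+\langle v,y\rangle+\langle q-La,\xi\rangle\\
&+\int\big[\langle Va+Wx+b,\lambda\rangle-\langle g(x),y\rangle\big]\,d\nu .
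\end{aligned}\tag{A.1}$$

**Step 1: Bounding from above.** Feasibility in (LSIP) gives $Q(\hat a,x)\le\hat y_0+\langle g(x),\hat y\rangle$ on $\mathcal X$. Integrating against an arbitrary coupling of $\mu_1,\dots,\mu_N$ yields
$$\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB}_{\rm DRO}.\tag{A.2}$$

**Step 2: Bounding from below.** The measure $\tilde\mu$ has marginals $\mu_1,\dots,\mu_N$ and the same $\lambda$-marginal as $\hat\mu$. Hence $R(\hat\xi,\tilde\mu)=0$. For $a\in S_1$ we have $\langle q-La,\hat\xi\rangle\le0$, so (A.1) with $y=0$ gives
$$\phi^{\rm LB}_{\rm DRO}\le\langle c_1,a\rangle+\int Q(a,x)\,d\tilde\mu\le\phi(a)\qquad\forall a\in S_1.\tag{A.3}$$
Moreover, with $(X,\bar X,\Lambda)$ as in Definition 3.1,
$$J(\hat\xi,\hat\mu)-\phi^{\rm LB}_{\rm DRO}=\mathbb E\langle X-\bar X,W^{\mathsf T}\Lambda\rangle\le M\sum_{i=1}^NW_1(\hat\mu_i,\mu_i).\tag{A.4}$$

**Step 3: Projection.** Let $D$ be the optimal value of (LSIP\*), which is finite by hypothesis 3. Fix $t>D$. We construct a feasible point of (LSIP) with objective value $t$.

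Consider the set
$$C:=\{(R(\xi,\nu),J(\xi,\nu)):\ \xi\le0,\ \nu\in\mathcal P(\Omega)\text{ finitely supported}\}.$$
It equals $\operatorname{conv}(A)+\operatorname{cone}(B)$, where
$$A:=\{(R(0,\delta_\omega),J(0,\delta_\omega)):\omega\in\Omega\}$$
and $B$ consists of the vectors $(L_j,0,-q_j)$, one for each row $L_j$ of $L$. The set $A$ is compact because $\Omega$ is compact and $g$ is continuous. So the non-empty convex set $C$ is closed by Lemma 3.2. It does not contain $z:=(0,t)$, because $t>D$.

Let $p$ be a point of $C$ nearest to $z$, and write $z-p=(u,s)\in\mathbb R^{K_1+m}\times\mathbb R$. For $w\in C$, moving from $p$ towards $w$ cannot decrease the distance to $z$. Hence $\langle z-p,w-p\rangle\le0$, that is, $\langle z-p,w-z\rangle\le-\|z-p\|_2^2$. This reads
$$\langle u,R(\xi,\nu)\rangle+s\,\big(J(\xi,\nu)-t\big)\le-\|z-p\|_2^2<0\tag{A.5}$$
for all $\xi\le0$ and all finitely supported $\nu$. Integrating the case $\nu=\delta_\omega$ over $\omega$ extends (A.5) to every $\nu\in\mathcal P(\Omega)$.

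At $(\hat\xi,\hat\mu)$ we have $R=0$ and $J<t$, so (A.5) forces $s>0$. Put
$$(a,y):=u/s,\qquad y_0:=t-\langle c_1,a\rangle-\langle v,y\rangle .$$
Divide (A.5) by $s$, take $\nu=\delta_{(x,\lambda)}$, and apply (A.1). The result is
$$\langle q-La,\xi\rangle+\langle Va+Wx+b,\lambda\rangle<y_0+\langle g(x),y\rangle\qquad\forall\xi\le0,\ \forall(x,\lambda)\in\Omega .$$
Sending one coordinate of $\xi$ at a time to $-\infty$ shows that $La\le q$. Taking $\xi=0$ gives the remaining constraints of (LSIP). Thus $(a,y_0,y)$ is feasible, with objective value $t$.

**Step 4: Conclusion.** Since $t>D$ was arbitrary, the optimal value of (LSIP) is at most $D$. Hypotheses 2 and 3 now give
$$\phi^{\rm UB}_{\rm DRO}\le D+\epsilon\le J(\hat\xi,\hat\mu)+\epsilon+\epsilon^*.$$
By (A.4) and $\hat\mu_i\in[\mu_i]_{\mathcal G_i}$, it follows that $\hat\epsilon\le\tilde\epsilon$. Finally, (A.2) and (A.3) give
$$\phi^{\rm LB}_{\rm DRO}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB}_{\rm DRO},$$
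which completes the proof of (i) and (ii). ∎

## Appendix B. Proof of Theorem 4.2

This appendix uses two standard results in addition to the triangle inequality for $W_1$.

- A feasible linear program with finite value has primal and dual optimal solutions, and their values agree.
- Let $\nu,\nu'$ be compactly supported laws on $\mathbb R$ with quantile functions $F_\nu^{-1},F_{\nu'}^{-1}$, and let $U$ be uniform on $(0,1)$. Then $\mathbb E|F_\nu^{-1}(U)-F_{\nu'}^{-1}(U)|=W_1(\nu,\nu')$ (Villani 2003, Section 2.2).

Note that (A.2)–(A.4) were derived from feasibility alone.

**Step 1: The moment sets.** We use the classical Edmundson–Madansky splitting: move $x\in\mathcal X_i$ to the $j$-th knot with probability $g_{i,j}(x)$. Knots stay fixed. Any other $x\in\mathcal X_i$ lies between consecutive knots $\kappa<\kappa'$ with $\kappa'-\kappa\le h$, and its expected displacement is
$$\frac{2(x-\kappa)(\kappa'-x)}{\kappa'-\kappa}\le\frac h2 .$$
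The splitting sends every $\nu_i\in[\mu_i]_{\mathcal G_i}$ to the same law on the knots. Hence $W_1(\mu_i,\nu_i)\le h$.

**Step 2: Initialization.** Regard the hat functions as functions on $\operatorname{conv}(\mathcal X_i)$. For any $(a,y_0,y)$, the violation is affine in $\lambda$, and it is affine in each $x_i$ between consecutive knots. Its maximum over $\operatorname{conv}(\mathcal X)\times S_2^*$ is therefore attained on the finite set $\Omega^\circ\subset\Omega$ where every $x_i$ is a knot and $\lambda$ is a vertex.

Consequently $\mathrm{LP}(\Omega^\circ)$ and (LSIP) have the same feasible set. By (A.2), their value is at least $\phi_{\rm DRO}>-\infty$, so $\Omega_0=\Omega^\circ$ is admissible. This set can be exponentially large, and we make no claim about running time. For any admissible $\Omega_0$, each $\mathrm{LP}(\Omega_k)$ is bounded below and is feasible for large $y_0$. The iterations are thus well defined.

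**Step 3: Termination.** As in Benders-type methods, we show that none of finitely many pieces is visited twice. Partition $\operatorname{conv}(\mathcal X)\times S_2^*$ into the cells $I_1\times\dots\times I_N\times F$. Here each $I_i$ is a knot or an open interval between consecutive knots, and $F$ is the relative interior of a face of $S_2^*$.

By Step 2, $\omega_k$ maximizes $\psi_k$ on its cell. An affine function that attains its maximum on a relatively open convex set is constant there. Applying this to one factor at a time shows that $\psi_k$ is constant on the cell of $\omega_k$.

If the algorithm does not stop at iteration $k$, this constant is positive. On the other hand, $\psi_k(\omega_l)\le0$ for all $l<k$, since $\omega_l\in\Omega_k$. So $\omega_k$ lies in a cell not visited before, and the algorithm terminates.

**Step 4: Partial reassembly.** Write $\hat\mu=\sum_jp_j\delta_{(x^j,\lambda^j)}$ with all $p_j>0$. For each $i$, split $(0,1)$ into intervals $T_{i,j}$ of lengths $p_j$, arranged in non-decreasing order of $x_i^j$. Draw an index $j$ with probability $p_j$ and set $(X,\Lambda):=(x^j,\lambda^j)$. Given $j$, draw the variables $U_i$ independently and uniformly from the intervals $T_{i,j}$.

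Each $U_i$ is then uniform on $(0,1)$, and $X_i=F_{\hat\mu_i}^{-1}(U_i)$ almost surely. With $\bar X_i:=F_{\mu_i}^{-1}(U_i)$, the law $\tilde\mu$ of $(\bar X,\Lambda)$ is a partial reassembly of $\hat\mu$.

**Step 5: Conclusion.** The returned point $(\hat a,\hat y_0,\hat y)$ is feasible for (LSIP), and $(\hat\xi,\hat\mu)$ is feasible for (LSIP\*). Linear programming duality and the stopping rule give
$$\phi^{\rm UB}_{\rm DRO}=J(\hat\xi,\hat\mu)+\psi_k(\omega_k)\le J(\hat\xi,\hat\mu)+\epsilon .$$
The stated inequalities follow from (A.2)–(A.4) and Step 1. ∎
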